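# Minimax Rates for Unstable AR($p$) Processes with Infinite Variance Innovations and Bounded Observation Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When all roots of an AR($p$) process lie on the unit circle and the innovations are symmetric with tail index $0<\alpha<2$, M-estimates converge faster than least squares estimates. We study how much of this gain remains if every observation may carry an arbitrary error of size at most $\Delta_n$. Under a regularity condition on the innovation density, we prove a local minimax lower bound governed by the largest multiplicity $d$ of a root. It shows that the M-estimation rate cannot be improved, and that it is attainable only if $\Delta_n=O(n^{-1/2})$. When the errors are of smaller order than the series, the bound is attained at every root of multiplicity $d$. For a fixed error bound and $d=2$, it is attained at all roots up to a logarithmic factor. Our estimators use the unit root polynomial, the error bound and the tail quantiles of the innovations. It follows that different roots interact. With Cauchy innovations and a fixed error bound, the optimal rate for the root $-1$ is $n^{4/3}$ near the model $(1-B)(1+B)$. Near $(1-B)^2(1+B)$ it is $n^{7/5}$, up to logarithms. With exact data both rates are $n^{3/2}$.

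## 1 Introduction

Let $\{X_t\}$ follow the AR($p$) model

$$\phi(B)X_t=\epsilon_t,\qquad \phi(z)=1-\phi_1z-\cdots-\phi_pz^p,\tag{1.1}$$

where $B$ is the lag operator and the roots of $\phi$ are on or near the unit circle. The innovations are i.i.d. and symmetric. They are attracted to a stable law of index $0<\alpha<2$, with norming constants $a_n$.

For innovations with finite variance, Chan and Wei (1988) show that the least squares (LS) problem splits into one problem for each root. Chan and Tran (1989), Phillips (1990) and Chan and Zhang (2012) treat LS estimation under infinite variance, where the rate at a simple root is still $n$. Knight (1989) finds the faster rate $n^{1/2}a_n$ for M-estimates in a random walk. Sohrabi and Zarepour (2015) extend this gain over LS to repeated and complex unit roots, again one root at a time. Dependent innovations are considered by Knight (1991) and by Cavaliere, Georgiev and Taylor (2018). Cavaliere and Georgiev (2013) improve on LS by dummying out large innovations.

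The faster rate comes from detecting a shift of order $n^{-1/2}$ in the residuals of a series whose level is of order $a_n$ or more. Thus it asks a great deal of the data. In this paper, we observe only

$$Y_t=X_t+\eta_t,\qquad |\eta_t|\le\Delta_n,\qquad t=1,\dots,n,\tag{1.2}$$

and assume nothing else about the errors. This covers any bounded transitory component or reporting error, even one that depends on the series. Bounded adversarial noise in marginally stable systems with random inputs is studied by Simchowitz, Boczar and Recht (2019). Chao and Dobriban (2023) give minimax rates for location, regression and density estimation when all observations are slightly perturbed. We know of no minimax result for (1.1)–(1.2).

Our main result is a lower bound for every configuration of unit roots, proved under a regularity condition on the innovation density. As $\Delta_n$ grows, the bound moves from the rate of Sohrabi and Zarepour to the LS rate. For errors of smaller order than the series, we construct estimators that attain it at all roots of the largest multiplicity. For fixed $\Delta_n$ we also show that the problem no longer splits by roots: a double root at one frequency improves the optimal rate at the simple roots by a power of $n$.

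Three of our tools have predecessors. Shifting only the large innovations follows the calculus of variations for jump processes of Bismut (1983). Averaging before applying a nonlinear function is the pre-averaging of Jacod et al. (2009). The comparison of nested windows in the proof of Theorem 3 is related to the method of Lepski (1990). The case $\Delta_n=0$ of the lower bound is a routine likelihood calculation of the kind reviewed by Jeganathan (1995), and we claim no novelty for it.

Section 2 sets out the assumptions and the local parameters. Section 3 states the lower and upper bounds. Section 4 gives an example in which periodic errors make an M-estimate slower than LS. Section 5 lists what remains open, and Appendix A contains the proofs.

## 2 Preliminaries

All sequences vanish for $t\le0$. The letters $C$ and $c$ denote positive constants that may change from line to line.

**Assumption 1 (A1).** The $\epsilon_t$ are i.i.d. and symmetric, and $\mathbb P(|\epsilon_1|>x)$ is regularly varying with index $-\alpha$, where $0<\alpha<2$.

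**Assumption 2 (A2).** The innovations have a positive, locally absolutely continuous density $f$ with $|f'(x)|\le Cf(x)/(1+|x|)$ almost everywhere.

Assumption A2 is used only for the lower bound. Both assumptions hold for the non-Gaussian symmetric stable laws and for Student laws with fewer than two degrees of freedom.

Put $a_n=\inf\{x\ge1:\mathbb P(|\epsilon_1|>x)\le1/n\}$. This sequence is nondecreasing and regularly varying with index $1/\alpha$. Moreover, $m\mathbb P(|\epsilon_1|>xa_m)\to x^{-\alpha}$ and $\mathbb E\,\epsilon_1^2I(|\epsilon_1|\le a_m)\le Ca_m^2/m$; see Bingham, Goldie and Teugels (1987). Truncation at $a_m$ and Kolmogorov's inequality give, for constants $|c_t|\le1$,

$$\mathbb P\Big(\max_{T\le k}\Big|\sum_{t\le T}c_t\epsilon_t\Big|>xa_m\Big)\le C(1+x^{-2})\frac km.\tag{2.1}$$

Taking $m$ to be a large multiple of $k$ shows that this maximum is $O_p(a_k)$, uniformly in $k$ and $(c_t)$.

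Fix a real polynomial with all roots on the unit circle,

$$\phi_0(z)=\prod_{\lambda\in\Lambda}(1-\lambda z)^{d_\lambda},\qquad p=\sum_\lambda d_\lambda,\qquad d=\max_\lambda d_\lambda.$$

For $v\in\mathbb C^{d_\lambda}$ write $|v|=\sum_j|v_j|$. We parametrize the models near $\phi_0$ by

$$\phi_h(z)=\phi_0(z)\prod_{\lambda\in\Lambda}\big(1-G_\lambda^{h_\lambda}(z)\big),\qquad G_\lambda^v(z)=\sum_{j=1}^{d_\lambda}\frac{v_j\lambda z}{n^j(1-\lambda z)^j}.\tag{2.2}$$

The parameter set $\mathcal H$ consists of all $h=(h_\lambda)$ with $h_{\bar\lambda}=\overline{h_\lambda}$ and $|h|:=\max_\lambda|h_\lambda|\le1/2$. Each $\phi_h$ is a real polynomial of the form (1.1).

A simple $\lambda$ is moved to $\lambda(1+h_\lambda/n)$. In general, to first order in $h$, $n^{-j}h_{\lambda j}$ is the coefficient of the $j$-fold integrated regressor at $\lambda$ in the Chan–Wei decomposition. In these coordinates the LS rate corresponds to an error of order $1$. The rate of Sohrabi and Zarepour corresponds to an error of order $n^{1/2}/a_n$.

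An error sequence is *admissible* if $|\eta_t|\le\Delta_n$ for all $t\le n$. It may depend on $h$, on the innovations and on additional randomness. Stochastic order symbols are uniform over $h\in\mathcal H$ and all admissible errors.

For an integer $k\ge1$ define

$$m_n(k)=\min\{m\ge1:m^{k-1/2}a_m\ge n^{1/2}\Delta_n\},\qquad r_n(k)=\Big(\frac n{m_n(k)}\Big)^{1/2}\frac{a_{m_n(k)}}{a_n}.\tag{2.3}$$

If $\Delta_n=o(n^{k-1}a_n)$, then $m_n(k)=o(n)$ and $r_n(k)\to0$. If $\Delta_n$ is a positive constant and $a_n\asymp n^{1/\alpha}$, then

$$r_n(k)\asymp n^{-e_k},\qquad e_k=\Big(\frac1\alpha-\frac12\Big)\Big(1-\frac{\alpha}{2+(2k-1)\alpha}\Big).\tag{2.4}$$

## 3 The minimax rates for AR($p$)

We begin with the lower bound. The quantity $n^{d-1}a_n$ in its statement is the order of magnitude of the series.

**Theorem 1.** *Suppose A1–A2 hold and $\Delta_n=O(n^{d-1}a_n)$. For every $\delta>0$ there is $\gamma>0$ with the following property. For all $n$ and all $h\in\mathcal H$ with $|h|\le\gamma r_n(d)$, there are admissible errors under which the law of $(Y_1,\dots,Y_n)$ is within total variation distance $\delta$ of the law of the error-free process with $h=0$. The error $\eta_t$ depends only on $\epsilon_1,\dots,\epsilon_t$ and on independent randomization.*

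*Consequently, for every coordinate $(\lambda,j)$,*

$$\inf_{T_n}\ \sup_{h,\eta}\ \mathbb P\big(|T_n(Y)-h_{\lambda j}|\ge\gamma r_n(d)/2\big)\ge\frac{1-\delta}2,$$

*where the infimum is over all estimators and the supremum is over $\mathcal H$ and all admissible errors.*

The estimators in the next two theorems depend on $\phi_0$, $\Delta_n$, $\alpha$ and the constants $a_m$. They use nothing else about the innovation law.

**Theorem 2.** *Suppose A1 holds, $\lambda\in\Lambda$ and $\Delta_n=o(n^{d_\lambda-1}a_n)$. Then there is an estimator $\tilde h_\lambda$ with*

$$|\tilde h_\lambda-h_\lambda|=O_p\big(r_n(d_\lambda)\big).$$

At a root of less than maximal multiplicity these two bounds differ. The splitting by roots in the classical theory suggests that the upper bound is the sharp one. The next theorem shows that this is false at simple roots.

**Theorem 3.** *Suppose A1 holds, $\Delta_n=\Delta>0$ is fixed and $d\ge2$. Then there is an estimator $\hat h$ with*

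$$|\hat h-h|=O_p\big(r_n(2)\log^3n\big).$$

**Proofs.** See Appendix A.

**Corollary 1.** *Suppose A1–A2 hold.*

1. *The error $n^{1/2}/a_n$ cannot be improved in order in any coordinate. It is attainable uniformly if and only if $\Delta_n=O(n^{-1/2})$.*
2. *If $\Delta_n=o(n^{d-1}a_n)$, the minimax error is of exact order $r_n(d)$ at every root of multiplicity $d$.*
3. *If $\Delta_n=\Delta>0$ and $d=2$, the minimax error in every coordinate is $r_n(2)$ up to a factor $\log^3n$.*
4. *If $\Delta_n\asymp n^{d-1}a_n$, no estimator improves uniformly on the LS rate.*

For part 1, note that $r_n(k)a_n/n^{1/2}=a_m/m^{1/2}$ with $m=m_n(k)$. This ratio is bounded away from zero, and it is bounded above exactly when $n^{1/2}\Delta_n$ is. Since smaller errors remain admissible, Theorem 1 may be applied with $\min(\Delta_n,1)$. The other parts follow directly from the theorems.

**Example 1.** Take Cauchy innovations. The table gives the optimal rate for the location of the root near $-1$.

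| $\phi_0(z)$ | Exact data | Fixed $\Delta>0$ |
|---|---|---|
| $1+z$ | $n^{3/2}$ | $n^{4/3}$ |
| $(1-z)(1+z)$ | $n^{3/2}$ | $n^{4/3}$ |
| $(1-z)^2(1+z)$ | $n^{3/2}$ | $n^{7/5}$, up to $\log^3n$ |

Part 2 of the corollary settles every root of $(1-z^s)^d$ and of all four AR(2) models in Example 1 of Sohrabi and Zarepour (2015). Part 3 covers the common seasonal filter $(1-z)(1-z^s)$.

**Remark 1.** A wrong coefficient produces a small drift in the residuals. The errors in Theorem 1 absorb this drift for about $m$ steps and then release it into a few large innovations, where a shift is hard to detect. Near a multiple root, such a shift is integrated repeatedly and soon exceeds $\Delta_n$. A multiple root therefore lets the statistician measure the large innovations accurately. The estimator of Theorem 3 subtracts these measurements from the residuals, which helps at every frequency.

## 4 M-estimates and LS estimates

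With exact data, M-estimates converge faster than LS estimates. Arbitrarily small errors of fixed size can reverse this order.

**Proposition 1.** *Let $X_t=X_{t-1}+\epsilon_t$, where $\mathbb Ee^{iu\epsilon_1}=e^{-|u|^\alpha}$ and $0<\alpha<2$. Fix $\Delta_n=\Delta>0$.*

1. *For all admissible errors, $n(\hat\phi_{LS}-1)$ has the same limit law as with exact data.*
2. *Let $\eta_t=(t\bmod3)\Delta/2$, and let $\hat\phi_M$ solve $\sum_tY_{t-1}\arctan(Y_t-\hat\phi_MY_{t-1})=0$. Then $a_n|\hat\phi_M-1|$ is bounded away from zero in probability.*

The score $\psi=\arctan$ satisfies the conditions of Sohrabi and Zarepour. For $1<\alpha<2$, this M-estimate is thus slower than LS. By Theorems 1 and 2 the optimal rate is $n^{\alpha/(2+\alpha)}a_n$, which is faster than both.

## 5 Conclusion

Under A1–A2, the M-estimation rate is optimal, and it survives worst-case errors exactly up to size $n^{-1/2}$. Errors of fixed size remove only part of the gain over LS. The part that remains at one root can depend on the multiplicities of the others.

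Our bounds do not match at roots of less than maximal multiplicity when $d\ge3$. Theorem 3 is proved only for fixed $\Delta$, and we do not know whether its logarithmic factor is needed. We have not considered adaptation to unknown $\phi_0$, $\Delta_n$ or $a_m$. Finally, Theorem 1 is a worst-case statement and does not assert that ordinary rounding or independent noise is equally harmful.

## Appendix A

For a power series $A(z)=\sum A_iz^i$ and a sequence $x$, put

$$\|A\|=\sum_{i<n}|A_i|,\qquad\|x\|_\infty=\max_{t\le n}|x_t|,\qquad\|x\|_\lambda=\max_{T\le n}\Big|\sum_{t\le T}\lambda^{-t}x_t\Big|=\|(1-\lambda B)^{-1}x\|_\infty.$$

We write $Ax$ for $A(B)x$. These operators commute, $\|\cdot\|$ is submultiplicative, and $A$ increases each sequence norm by at most the factor $\|A\|$. By (2.1), $\|\epsilon\|_\lambda$ and $\|\epsilon\|_\infty$ are $O_p(a_n)$. Three lemmas precede the main proofs.

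**Lemma 1.** *For $\mu\ne\lambda$,*

$$\|G_\lambda^v\|\le|v|,\qquad\|G_\lambda^vx\|_\infty\le\frac{|v|}n\|x\|_\lambda,\qquad\|G_\lambda^vx\|_\mu\le\frac{C|v|}n\big(\|x\|_\lambda+\|x\|_\mu\big).\tag{A.1}$$

*If $\phi_hX=\epsilon$, $v\in\mathcal H$ and $g=h-v$, then*

$$(\phi_v-\phi_h)X=\sum_{\mu\in\Lambda}G_\mu^{g_\mu}\Pi_\mu\epsilon,\qquad\|\Pi_\mu\|\le C.\tag{A.2}$$

*For any one chosen $\lambda$ we may take $\Pi_\lambda=(1-G_\lambda^{h_\lambda})^{-1}$.*

**Proof.** The series $n^{-1}(1-\lambda z)^{-1}$ has norm one, and $G_\lambda^v$ is its product with a series of norm at most $|v|$. This gives the first two bounds. The third follows from the partial fraction expansion of $(1-\lambda z)^{-1}(1-\mu z)^{-1}$.

In particular, $\|(1-G_\mu^{h_\mu})^{\pm1}\|\le2$ on $\mathcal H$. For (A.2), telescope the difference of the products in (2.2), changing the factor for $\lambda$ first. $\square$

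**Lemma 2.** *Let $x^\lambda=(1-G_\lambda^{h_\lambda})^{-1}\epsilon$ and $\vartheta,\delta>0$. There is $c>0$ such that, for all large $n$ and all $h\in\mathcal H$, the following holds with probability at least $1-\delta$. For every $g\in\mathbb C^{d_\lambda}$ there are an interval of at least $cn$ times in $\{1,\dots,n\}$ and a number $z$ with $|z|\ge c|g|a_n/n$ such that*

$$|\lambda^{-t}(G_\lambda^gx^\lambda)_t-z|\le\vartheta|z|\quad\text{on that interval}.$$

**Proof.** Define

$$\zeta_{n,1}(s)=a_n^{-1}\sum_{t\le ns}\lambda^{-t}x_t^\lambda,\qquad\zeta_{n,j+1}(s)=n^{-1}\sum_{t\le ns}\zeta_{n,j}(t/n).$$

Then

$$\lambda^{-t}(G_\lambda^gx^\lambda)_t=\frac{a_n}n\sum_jg_j\zeta_{n,j}\Big(\frac{t-1}n\Big).$$

By (A.1), $\|x^\lambda-\epsilon\|_\infty=O_p(a_n/n)$. Together with (2.1) and the stopping time criterion of Aldous (1978), this shows that $\zeta_{n,1}$ is tight in the Skorohod space along any sequence of parameters. Since $a_n^{-1}\max_{n/4<t\le n/2}|\epsilon_t|$ has a positive limit in law, every weak limit $\zeta_1$ has a jump in $(0,1)$ almost surely.

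Suppose the lemma is false. Then, along some $n_k\to\infty$ and some parameters, the property with $c=1/k$ fails with probability greater than $\delta$. By the Skorohod representation, we may assume that $\zeta_{n_k,1}\to\zeta_1$ almost surely along a subsequence. Fix an outcome for which this convergence holds, $\zeta_1$ has a jump, and the property fails infinitely often. The offending vectors $g^{(k)}$ may be normalized and assumed to converge to some $g\ne0$.

Put $\zeta_{j+1}(s)=\int_0^s\zeta_j$ and $y=\sum_jg_j\zeta_j$. If $j$ is the least index with $g_j\ne0$, the right derivative of $y$ of order $j-1$ is $g_j\zeta_1$ plus a continuous function. It has a jump, so $y$ is not identically zero on $(0,1)$.

Choose a continuity point $s_0\in(0,1)$ of $\zeta_1$ with $y(s_0)\ne0$. For $j\ge2$ we have $\zeta_{n_k,j}\to\zeta_j$ uniformly. Also, $\zeta_{n_k,1}(s_k)\to\zeta_1(s_0)$ whenever $s_k\to s_0$. Hence, for all large $k$, the function $\sum_jg_j^{(k)}\zeta_{n_k,j}$ is within $\vartheta|y(s_0)|$ of $y(s_0)$ on a fixed neighborhood of $s_0$. This is a contradiction. $\square$

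**Lemma 3.** *Under A1–A2 one can attach integer labels $K_t\ge0$ to the innovations, with $(\epsilon_t,K_t)$ i.i.d., so that:*

1. *The conditional density $f_k$ of $\epsilon_t$ given $K_t=k$ satisfies*
$$\int\sqrt{f_k(x)f_k(x-u)}\,dx\ge1-Cu^24^{-k}.$$
2. *In any set of $l$ times there is a stopping time $\tau$ for the labels with $\mathbb E\,4^{-K_\tau}\le Ca_l^{-2}$.*

**Proof.** Write $y=\log_2(1+|x|)$ and $\chi_k(x)=\cos(\pi(y-k)/2)\,I(|y-k|\le1)$. Then $\sum_{k\ge0}\chi_k^2=1$. Given $\epsilon_t$, let $K_t=k$ with probability $\chi_k^2(\epsilon_t)$. Thus $f_k=f\chi_k^2/p_k$, where $p_k=\int f\chi_k^2$.

By A2, $|(\sqrt f\chi_k)'|\le C2^{-k}\sqrt f$ on the support of $\chi_k$. On this support $f$ varies by a bounded factor, so the support has probability at most $Cp_k$. Therefore $\int((\sqrt{f_k})')^2\le C4^{-k}$. The bound $\int(\sqrt{f_k(x-u)}-\sqrt{f_k(x)})^2dx\le u^2\int((\sqrt{f_k})')^2$ now gives part 1.

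For part 2, put $V_1=\mathbb E\,4^{-K_1}$ and $V_{i+1}=\mathbb E\min(4^{-K_1},V_i)$. Stop the first time that $4^{-K_t}\le V_i$, where $i$ is the number of times still to come. Stop at the last time if this never happens. This rule gives $\mathbb E\,4^{-K_\tau}=V_l$. Since $4^{-K_1}\le4/\epsilon_1^2$,

$$V_{i+1}\le V_i\Big(1-\tfrac12\mathbb P\big(|\epsilon_1|>\sqrt{8/V_i}\big)\Big).$$

Consequently, if $V_{2l}a_{2l}^2>M$, then

$$V_{2l}\le V_l\exp\Big(-\tfrac l2\mathbb P\big(|\epsilon_1|>\sqrt{8/M}\,a_{2l}\big)\Big).$$

The exponent tends to $-(M/8)^{\alpha/2}/4$, while $a_{2l}/a_l\to2^{1/\alpha}$. For a large fixed $M$ and all large $l$, we obtain $V_{2l}a_{2l}^2\le\max(M,V_la_l^2)$. So $V_la_l^2$ is bounded along powers of two, and then for all $l$ because $V_l$ is nonincreasing. $\square$

### Proof of Theorem 1

Put $m=m_n(d)$, so that $m=O(n)$. By (A.2) with $v=0$, we have $\phi_0X=\epsilon+b$, where $b_t$ is a real function of $\epsilon_1,\dots,\epsilon_{t-1}$. By (A.1) there is $M$, independent of $n$, $h$ and $\gamma$, such that with probability at least $1-\delta/2$,

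$$\|b\|_\infty\le\kappa:=M\gamma r_n(d)\frac{a_n}n=\frac{M\gamma a_m}{\sqrt{nm}}.$$

Let $\bar b_t$ be $b_t$ clipped to $[-\kappa,\kappa]$. We construct a sequence $u$ and set

$$\eta=\phi_0^{-1}(u-\bar b).$$

Then $\phi_0Y=\epsilon+u$ on the event $b=\bar b$. It suffices to show that $\|\eta\|_\infty\le\Delta_n$ and that the laws of $\epsilon+u$ and $\epsilon$ are within total variation distance $\delta/2$. Assume first that $m\ge m_0$, where $m_0\ge2$ is a constant fixed below.

*Step 1: choice of the times.* For $s\in\mathbb Z$, let $\mathbf v(s)\in\mathbb R^p$ list the numbers $(s/m)^j\cos s\theta$ and $(s/m)^j\sin s\theta$. Here $\lambda=e^{i\theta}\in\Lambda$, $0\le\theta\le\pi$ and $0\le j<d_\lambda$, and the sines are omitted when $\lambda=\pm1$. These vectors have three properties.

- $\mathbf v(s-m)=\mathcal T\mathbf v(s)$ for a matrix $\mathcal T$ whose operator norm is at most a constant $C_0$.
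- The coefficient of $z^k$ in $1/\phi_0(z)$ is $\sum_\lambda\lambda^kQ_\lambda(k)$, with polynomials $Q_\lambda$ of degree $d_\lambda-1$. So, for $1\le t\le m$ and $s\le t$, the coefficient of $z^{t-s}$ equals $\mathbf c_t^\top\mathbf v(s)$, where $|\mathbf c_t|\le Cm^{d-1}$.
- $\Gamma=m^{-1}\sum_{s=1}^m\mathbf v(s)\mathbf v(s)^\top$ tends, as $m\to\infty$, to a block diagonal matrix whose blocks are positive multiples of Hilbert matrices. We fix $m_0$ so that $\Gamma^{-1}$ is bounded for $m\ge m_0$.

Divide $[-1,1]^p$ into $R$ cells of diameter at most $\delta_0$. Let $A_i$ be the set of $s\in\{1,\dots,m\}$ with $\mathbf v(s)$ in the $i$th cell, and put $\pi_i=|A_i|/m$. Discard the sets with $\pi_i<\delta_0/R$. For any choice of $\tau_i\in A_i$ in the remaining sets, $\sum_i\pi_i\mathbf v(\tau_i)\mathbf v(\tau_i)^\top$ is within $C\delta_0$ of $\Gamma$. Fix $\delta_0$ so small that, for all such choices,

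$$\Big\|I-\sum_i\pi_i\mathbf v(\tau_i)\mathbf v(\tau_i)^\top\Gamma^{-1}\Big\|_{\rm op}\le\frac1{2C_0}.\tag{A.3}$$

Split time into blocks $km+\{1,\dots,m\}$, $k\ge0$, extending the innovations and labels to complete the last block. In each set $km+A_i$, select a time $km+\tau_{ki}$ by the stopping rule of Lemma 3.

*Step 2: the errors are admissible.* Define recursively

$$\mathbf q_k=\sum_{t\le km}(u_t-\bar b_t)\mathbf v(t-km),\qquad u_{km+\tau_{ki}}=-\pi_i\mathbf v(\tau_{ki})^\top\Gamma^{-1}\mathbf q_k,$$

and put $u_t=0$ at all other times. Thus $u_t$ and $\eta_t$ depend only on the labels up to time $t$ and on earlier innovations. We have $\mathbf q_0=0$ and

$$\mathbf q_{k+1}=\mathcal T\Big(\mathbf q_k+\sum_{s=1}^m(u_{km+s}-\bar b_{km+s})\mathbf v(s)\Big).$$

By (A.3), $|\mathbf q_{k+1}|\le|\mathbf q_k|/2+Cm\kappa$. Hence $|\mathbf q_k|\le Cm\kappa$, and the sum of $|u_t|$ over any block is at most $Cm\kappa$. For $1\le t\le m$,

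$$\eta_{km+t}=\mathbf c_t^\top\Big(\mathbf q_k+\sum_{s=1}^t(u_{km+s}-\bar b_{km+s})\mathbf v(s)\Big).$$

It follows that

$$\|\eta\|_\infty\le Cm^d\kappa=CM\gamma\,m^{d-1/2}a_m/\sqrt n\le CM\gamma\Delta_n.$$

The last step uses the minimality of $m\ge2$ in (2.3). The errors are therefore admissible for small $\gamma$.

*Step 3: the shifts are hard to detect.* Condition on all labels. The innovations are then independent with densities $f_{K_t}$, and $u_t$ is a function of the earlier innovations. The map $\epsilon\mapsto\epsilon+u$ is a triangular bijection. So $\epsilon+u$ has density $\prod_tf_{K_t}(x_t-u_t)$, where $u_t$ is a function of $x_1,\dots,x_{t-1}$.

Apply Lemma 3 while integrating successively over $x_n,\dots,x_1$. The Hellinger affinity of the two conditional laws is at least

$$1-Cm^2\kappa^2\sum_{k,i}4^{-K_{km+\tau_{ki}}}.$$

There are $O(n/m)$ selected times. Each term of the sum has mean at most $Ca_m^{-2}$, because $|A_i|\ge cm$. Total variation distance is at most $\sqrt{2(1-\text{affinity})}$. Averaging over the labels with Jensen's inequality therefore bounds it by

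$$C\kappa\sqrt{nm}/a_m=CM\gamma,$$

which is at most $\delta/2$ for small $\gamma$.

If $m<m_0$, take $u=\bar b$ and $\eta=0$. The argument of Step 3, with all times selected and $4^{-K_t}\le1$, gives the bound $C\kappa\sqrt n\le CM\gamma$.

For the last assertion, decrease $\gamma$ so that $\gamma r_n(d)\le1/2$. Compare $h=0$ with the point that has $h_{\lambda j}=h_{\bar\lambda j}=\gamma r_n(d)$ and all other coordinates zero. The events that $T_n$ is closer than $\gamma r_n(d)/2$ to the two values are disjoint. So the two error probabilities add up to at least $1-\delta$. $\square$

### Proof of Theorem 2

*Step 1: the estimator.* Put $m=m_n(d_\lambda)$ and fix an integer $Q>1+1/\alpha$. Define

$$W(z)=m^{1-d_\lambda}\Big(\sum_{i<m}\lambda^iz^i\Big)^{d_\lambda}=\sum_iw_i\lambda^iz^i,\qquad A(z)=\prod_{\mu\ne\lambda}(1-\mu z)^{d_\mu+Q}.$$

Then $0\le w_i\le1$, $\sum_iw_i=m$, and

$$\|W(z)(1-\lambda z)^{d_\lambda}\|\le2^{d_\lambda}m^{1-d_\lambda}.\tag{A.4}$$

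Let $\ell=d_\lambda m+\deg A$ and $N=\lfloor n/\ell\rfloor$, so that $N\asymp n/m\to\infty$. For $k=1,\dots,N$, put

$$Z_k(v)=a_m^{-1}\lambda^{-k\ell}\big[WA(1-\lambda B)^{d_\lambda}(1-G_\lambda^v)Y\big]_{k\ell}.$$

With $\psi=\arctan$, define

$$\mathcal C(v)=\max_{\omega\in\{\pm1,\pm i\}}\ \max_{k_1\le k_2}\ \sum_{k=k_1}^{k_2}\psi\big(\operatorname{Re}\omega Z_k(v)\big).$$

Let $\tilde h_\lambda$ be a measurable minimizer of $\mathcal C$ over $|v|\le1/2$, with $v$ real if $\lambda$ is real. For a conjugate pair, compute one estimate and conjugate it.

*Step 2: removing the other roots.* With $x^\lambda$ as in Lemma 2,

$$A(1-\lambda B)^{d_\lambda}X=\Omega x^\lambda,\qquad\Omega(z)=\prod_{\mu\ne\lambda}(1-\mu z)^Q(1-G_\mu^{h_\mu})^{-1}.$$

The geometric series gives

$$(1-G_\mu^{h_\mu})^{-1}=\sum_{l\ge0}c_l(z)\,[n(1-\mu z)]^{-l},$$

where $c_0=1$, $c_l$ is a polynomial of degree at most $l$, and $\sum_l\|c_l\|\le2$. After multiplication by $(1-\mu z)^Q$, the terms with $l\le Q$ form a polynomial of degree at most $Q$. Its coefficients are within $O(1/n)$ of those of $(1-\mu z)^Q$. The remaining terms have total norm at most $2n^{-Q}$.

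Hence $\Omega=P+\Omega'$, where $\|\Omega'\|\le Cn^{-Q}$ and $P$ is a nonrandom polynomial. It satisfies $\deg P\le\deg A$, $\|P\|\le C$ and, for large $n$, $|P(\bar\lambda)|\ge c$.

Put $g=h_\lambda-v$. Since $(1-G_\lambda^v)x^\lambda=\epsilon+G_\lambda^gx^\lambda$, we have $Z_k(v)=\xi_k+S_k(g)+\varrho_k(v)$, where

$$\xi_k=a_m^{-1}\lambda^{-k\ell}[WP\epsilon]_{k\ell},\qquad S_k(g)=a_m^{-1}\lambda^{-k\ell}[WPG_\lambda^gx^\lambda]_{k\ell}.$$

By (A.4),

$$|\varrho_k(v)|\le Ca_m^{-1}\big(mn^{-Q}\|\epsilon\|_\infty+m^{1-d_\lambda}\Delta_n\big).$$

By (2.3) and the choice of $Q$, with probability tending to one this is at most $C_1N^{-1/2}$ for all $k$ and $v$.

The polynomial $WP$ has bounded coefficients and degree less than $\ell$. So the $\xi_k$ are independent and symmetric, and they are uniformly tight by (2.1). It follows that

$$\mathbb E\,\psi(\operatorname{Re}\omega\xi_k)=0,\qquad\mathbb E\,\psi(\operatorname{Re}\omega\xi_k+s)\ge c_1s\quad(0\le s\le1).\tag{A.5}$$

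*Step 3: separation.* Since $\psi$ is bounded and Lipschitz, Kolmogorov's inequality gives $\mathcal C(h_\lambda)=O_p(N^{1/2})$.

Apply Lemma 2 with $\vartheta$ so small that $\vartheta\|P\|\le|P(\bar\lambda)|/2$. If the $k$th block of length $\ell$ lies in the interval given by the lemma, then

$$|a_mS_k(g)-mP(\bar\lambda)z|\le m|P(\bar\lambda)z|/2.$$

One of the four values of $\omega$ satisfies $\operatorname{Re}(\omega P(\bar\lambda)z)\ge|P(\bar\lambda)z|/\sqrt2$. Hence the following holds with probability at least $1-\delta$, for a constant $c_2$ depending on $\delta$. Whenever $|g|\ge Mr_n(d_\lambda)$, there are a value of $\omega$ and at least $c_2N$ consecutive blocks on which

$$\operatorname{Re}\omega S_k(g)\ge c_2MN^{-1/2}.$$

Put $s=(c_2M-C_1)N^{-1/2}$. For large fixed $M$ and large $n$, it lies in $[0,1]$. By monotonicity of $\psi$ and (A.5), all these $v$ satisfy

$$\mathcal C(v)\ge c_1c_2(c_2M-C_1)N^{1/2}-U.$$

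Here $U$ is the largest absolute centered sum of $\psi(\operatorname{Re}\omega\xi_k+s)$ over all intervals and all $\omega$. Doob's inequality gives $\mathbb EU^2\le CN$, with $C$ independent of $M$. For large $M$, therefore, all these $v$ have $\mathcal C(v)>\mathcal C(h_\lambda)$ with probability at least $1-2\delta$, for all large $n$. $\square$

### Proof of Theorem 3

Fix $\nu\in\Lambda$ with $d_\nu\ge2$. Let $m=2^L$ be the least power of two with $m\ge m_n(2)$, and put $a=a_m$ and $n'=n-m$. Since $m^{3/2}a\asymp n^{1/2}$,

$$n/m^2\asymp a(n/m)^{1/2}\asymp r_n(2)a_n.\tag{A.6}$$

For every $k$, (2.3) gives

$$r_n(k)\frac{a_n}n=\frac{a_{m_n(k)}}{\sqrt{n\,m_n(k)}}\asymp m_n(k)^{-k}.$$

The block length $m_n(k)$ is nonincreasing in $k$, and $a_i/\sqrt i$ is regularly varying with positive index. Hence $r_n(k)a_n/n$ is $O(m^{-1})$ for $k=1$ and $O(m^{-2})$ for $k\ge2$.

Let $\tilde h\in\mathcal H$ be the estimator from Theorem 2, and form the residuals $e=\phi_{\tilde h}Y$.

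*Step 1: window sums at $\nu$ are accurate.* For $1\le t\le n'$ and $0\le l\le L$, define

$$\sigma_l(t;x)=\sum_{|j|<2^l}(1-2^{-l}|j|)\nu^{-j}x_{t+j},\qquad s_l(t;x)=\operatorname{Re}\sigma_l(t;x).$$

We have

$$|\sigma_l(t;x)|\le2^l\|x\|_\infty,\qquad|\sigma_l(t;x)|\le2\|x\|_\nu,\qquad|\sigma_l(t;\phi_0x)|\le C2^{-l}\|x\|_\infty.\tag{A.7}$$

The second bound holds because the triangular weight is an average of indicators of intervals. The third is (A.4) with exponent $2$ and window length $2^l$, since $(1-\nu z)^2$ divides $\phi_0$.

Now $e-\epsilon=\phi_{\tilde h}\eta+(\phi_{\tilde h}-\phi_h)X$. The first term equals $\phi_0x$ with $\|x\|_\infty\le C\Delta$. Expand the second by (A.2). By (A.1) and Theorem 2, the summand for $\nu$ has supremum norm $O_p(m^{-2})$. Every other summand has $\|\cdot\|_\nu$ norm $O_p(m^{-1})$. Thus (A.7) gives

$$D_n:=\max_{t,l}2^l|s_l(t;e)-s_l(t;\epsilon)|=O_p(1).\tag{A.8}$$

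*Step 2: measuring the large innovations.* For a real sequence $x$, abbreviate $s_l=s_l(t;x)$, so that $s_0=x_t$. Put $\rho_l=a(L-l)/L$ and $z_L=s_L$. For $l=L-1,\dots,0$, set

$$z_l=\operatorname{median}(s_l-\rho_l,\ z_{l+1},\ s_l+\rho_l).$$

Finally, let

$$J_t(x)=\operatorname{sign}(z_0)\,(|z_0|-2a)_+.$$

The map $J_t$ is odd. Since $|z_l-s_l|\le\rho_l$,

$$J_t(x)=0\ \text{ if }|x_t|\le a,\qquad|x_t-J_t(x)|\le3a.\tag{A.9}$$

Moreover, $z_l=z_{l+1}$ whenever $|s_{l+1}-s_l|\le a/L$.

We compare $J_t(e)$ with $J_t(\epsilon)$ on the event $D_n\le a/(4L)$, whose probability tends to one. Both vanish if $|\epsilon_t|\le a/2$. Let $F_{tl}$ be the event $|s_{l+1}(t;\epsilon)-s_l(t;\epsilon)|>a/(2L)$. Outside $F_{tl}$, we have $z_l=z_{l+1}$ for both sequences. On $F_{tl}$, use (A.8) and the fact that the median is 1-Lipschitz in the maximum norm. This yields

$$|J_t(e)-J_t(\epsilon)|\le D_n\,I(|\epsilon_t|>a/2)\Big(2^{-L}+\sum_{l<L}2^{-l}I(F_{tl})\Big).$$

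The difference $s_{l+1}(t;\epsilon)-s_l(t;\epsilon)$ does not involve $\epsilon_t$. It combines at most $2^{l+2}$ other innovations, with coefficients bounded by one. So $F_{tl}$ is independent of $\epsilon_t$, and (2.1) gives $\mathbb P(F_{tl})\le CL^22^l/m$. The factor multiplying $D_n$ therefore has mean at most $CL^3/m^2$, and

$$\sum_{t\le n'}|J_t(e)-J_t(\epsilon)|=O_p(L^3n/m^2).\tag{A.10}$$

*Step 3: the cleaned innovations.* Let $\|\cdot\|'_\lambda$ be the norm $\|\cdot\|_\lambda$ restricted to times up to $n'$. By (A.9),

$$\epsilon_t-J_t(\epsilon)=\epsilon_tI(|\epsilon_t|\le a)+y_t,\qquad|y_t|\le3aI(|\epsilon_t|>a).$$

By Kolmogorov's inequality, the first sequence on the right has norm $O_p(a(n/m)^{1/2})$.

The variable $y_t$ is a bounded odd function of $(\epsilon_{t+j})_{|j|<m}$, so it has mean zero. Divide time into blocks of length $m$, and let $N_k$ count the innovations in block $k$ with $|\epsilon_t|>a$. Then $\mathbb EN_k^2\le2$. The sum of $\lambda^{-t}y_t$ over block $k$ is bounded by $3aN_k$.

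The block sums are independent within each residue class of $k$ modulo $3$, so Kolmogorov's inequality applies in each class. An incomplete block contributes at most $3a(\sum_kN_k^2)^{1/2}$. Hence $\|y\|'_\lambda=O_p(a(n/m)^{1/2})$. Together with (A.6) and (A.10), this gives

$$\max_\lambda\|\epsilon-J(e)\|'_\lambda=O_p(L^3r_n(2)a_n).\tag{A.11}$$

*Step 4: the estimator.* Let $\hat h$ be a measurable minimizer of

$$\max_\lambda\|\phi_vY-J(e)\|'_\lambda\qquad\text{over }v\in\mathcal H.$$

For all $v$ we have $\|\phi_v\eta\|_\lambda\le C\Delta$, because $1-\lambda z$ divides $\phi_0$. At $v=h$, the sequence inside the norm is $\epsilon-J(e)+\phi_h\eta$. By (A.11), minimality and the triangle inequality,

$$\max_\lambda\|(\phi_{\hat h}-\phi_h)X\|'_\lambda=O_p(L^3r_n(2)a_n).\tag{A.12}$$

Put $g=h-\hat h$ and choose $\lambda$ with $|g_\lambda|=|g|$. Apply (A.2) so that the summand for $\lambda$ is $G_\lambda^{g_\lambda}x^\lambda$. Use Lemma 2 with $\vartheta=1/2$, for all roots at once. Since $m=o(n)$, summing over the part of its interval that lies before $n'$ gives

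$$\|G_\lambda^{g_\lambda}x^\lambda\|'_\lambda\ge c|g|a_n$$

with probability at least $1-\delta$, where $c$ depends on $\delta$. By (A.1), the other summands have $\|\cdot\|_\lambda$ norm $|g|\,O_p(a_n/n)$. Comparing with (A.12) gives $|g|=O_p(L^3r_n(2))$, and $L=O(\log n)$. $\square$

### Proof of Proposition 1

The LS estimate satisfies

$$n(\hat\phi_{LS}-1)=\frac{a_n^{-2}\big(Y_n^2-\sum_t(Y_t-Y_{t-1})^2\big)}{2n^{-1}a_n^{-2}\sum_tY_{t-1}^2}.$$

The errors change the vector of increments by at most $2\Delta\sqrt n=o(a_n)$ in Euclidean norm. They change each level by $o(a_n)$. So the numerator and denominator change by $o_p(1)$. With exact data these converge jointly, and the denominator has a positive limit (Chan and Tran, 1989). This proves part 1.

For part 2, let $\psi=\arctan$ and

$$\bar\psi(s)=\mathbb E\,\psi(\epsilon_1+s)=\int_0^\infty\frac{\sin su}u\,e^{-u-u^\alpha}du.$$

The increments of $\eta$ cycle through $s,s,-2s$, where $s=\Delta/2$. The average of $\mathbb E\,\psi(Y_t-Y_{t-1})$ over one cycle is

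$$\beta=\frac{2\bar\psi(s)-\bar\psi(2s)}3=\frac23\int_0^\infty\sin(su)(1-\cos su)\frac{e^{-u-u^\alpha}}u\,du.$$

The trigonometric factor is positive on the first half of each period and antisymmetric about its midpoint. The weight is decreasing, so $\beta>0$.

Split $\psi(Y_t-Y_{t-1})$ into $\beta$, a periodic sequence with mean zero, and independent bounded centered variables. Multiply by $X_{t-1}$ and sum. The periodic part is $O_p(a_n)$, by summation by parts and (2.1). The centered part is a martingale, and stopping it when $|X_t|$ exceeds a large multiple of $a_n$ shows that it is $O_p(n^{1/2}a_n)$. Replacing $X_{t-1}$ by $Y_{t-1}$ adds $O(n)$. Hence

$$\frac1{na_n}\sum_tY_{t-1}\psi(Y_t-Y_{t-1})=\frac\beta{na_n}\sum_tX_{t-1}+o_p(1),$$

which converges in law to a nondegenerate stable variable. Since $\psi$ is 1-Lipschitz, the estimating equation implies

$$\Big|\sum_tY_{t-1}\psi(Y_t-Y_{t-1})\Big|\le|\hat\phi_M-1|\sum_tY_{t-1}^2.$$

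The last sum is $O_p(na_n^2)$, and part 2 follows. $\square$
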